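# Smooth Distributed Algorithms for Exact Time-Varying Resource Allocation: The Critical Derivative Order Is the Graph Diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms that track a time-varying optimal resource allocation with zero error typically use sliding modes, unbounded gains, or a model of the time variation. This article determines when all three can be avoided. We consider integrator agents with one-hop communication on a fixed strongly connected digraph. The costs are strongly convex with bounded Hessians and uniformly regular time variation, the resources vary with time, and there are no local constraints. We construct a smooth algorithm that needs a routing plan computed once from the graph, but no bound on the problem data. With only first derivatives of the local gradients and resources, its tracking error tends to zero, although its adaptive gains may diverge. If each agent knows these derivatives up to an order equal to its largest distance to another agent, all states and gains stay bounded, and any sufficiently large constant gain gives exponential convergence. We then prove that this order is necessary. If one agent falls short of it, no locally Lipschitz algorithm with bounded states tracks every instance exactly, even among quadratic costs with identical constant Hessians.**

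***Index Terms*—Directed graphs, distributed algorithms, fundamental limits, resource allocation, time-varying cost functions.**

## I. Introduction

In distributed resource allocation, a group of agents must meet a common demand at the least total cost while communicating only with neighbors. For fixed costs and demands, continuous-time algorithms solve this problem from arbitrary initial allocations [2], [3]. When the data change with time, the optimizer moves and feedback alone lags behind it. A centralized solver can remove the lag by adding a prediction term computed from the Hessian and the time derivative of the gradient [4]. The resulting dynamics are smooth, have constant gains, and converge exponentially.

Distributing the prediction term is difficult because it depends on the data of every agent. Time-varying resources with fixed quadratic costs were treated in [5]. Wang, Sun, and Ren [1] proved exact asymptotic tracking for time-varying scalar quadratic costs on undirected graphs. Their Hessians are either identical or constant, and their gains are chosen from known bounds on the data. Later work covers time-varying costs and resources together [6], nonidentical time-varying Hessians [7], and fixed-time convergence for nonquadratic costs [8], [9]. The algorithms in [9] also handle local constraints, with fixed-time convergence between switching instants.

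These results obtain exactness from nonsmooth consensus terms, which cause chattering in implementations. Three alternatives have been studied for this and related problems. The signum function can be replaced by a boundary layer of vanishing width [10], [11], whose slope then diverges. One can assume a model of the time variation [12], [13], in line with the internal model principle [14]. Or one can keep Lipschitz dynamics and accept a residual error [15]–[17]. This leaves open whether a smooth distributed algorithm with bounded gains can be exact without a model, as the centralized one is.

We answer this question. Suppose that agent $j$ knows the derivatives of its gradient and resource up to order $k_j$, and let $D_j$ be the largest distance from $j$ to another agent. For integrator agents with one-hop communication, a fixed strongly connected digraph, and the strongly convex costs of Assumption 2, we prove the following.

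1. One smooth algorithm, which uses no bound on the data, tracks the optimizer exactly whenever all $k_j\ge1$ (Theorem 1). Its gains may diverge.
2. With shortest-path routing and $k_j\ge D_j$ for all $j$, its gains and states stay bounded. Every sufficiently large constant gain then gives exponential convergence (Theorem 2).
3. If $k_j<D_j$ for some $j$, no Lipschitz algorithm with bounded states is exact on all instances, whatever its dimension (Theorem 3).

*Comparison with the literature:* Theorem 1 gives the conclusion of [1, Theorems 1–3] for vector states, nonquadratic costs, nonidentical time-varying Hessians, time-varying resources, and unbalanced digraphs. Theorems 2 and 3 are the main contribution. To our knowledge, Theorem 2 is the first exact tracking result for this problem on general graphs with Lipschitz dynamics, bounded gains, and no signal model. Theorem 3 shows that, with the first-order information used in [1], such a result is possible only on complete graphs. Our algorithm needs a routing plan and longer messages than those of [1], [8], [9], and it exchanges gradient values. We claim neither finite-time convergence nor a treatment of local constraints.

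Several ingredients come from earlier work. The prediction term is from [4], and its distributed estimation appears in [1], [9], [10]. Guarding the inverse of an estimated Hessian is done in [9], [11]. Higher derivatives of local signals occur in dynamic average consensus, with a residual error in [17] and with high-order sliding modes in [18]. The gain law follows the idea of high-gain adaptive control [19]. The relation between graph distance and relative degree is known for linear networks [20] and motivates Theorem 3. The new elements are a smooth relay that transports partial derivatives along the estimated motion of the multiplier, its global analysis, and a lower bound for all Lipschitz algorithms, including adaptive ones.

## II. Preliminaries

### A. Notation and Graph Theory

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a cost $f_i(x,t)$, the gradient and Hessian in $x$ are $\nabla f_i$ and $H_i$, and $\nabla_{xt}f_i=\partial_t\nabla f_i$. A multi-index $\nu=(\nu_0,\dots,\nu_n)$ has length $|\nu|=\sum_a\nu_a$, and $e_0,\dots,e_n$ are the unit multi-indices. On functions of $(\lambda,t)\in\mathbb R^n\times\mathbb R_+$, the operator $\partial^\nu$ differentiates $\nu_0$ times in $t$ and $\nu_a$ times in the $a$th component of $\lambda$. Differential inequalities for norms are understood almost everywhere.

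The agents $\mathcal I=\{1,\dots,N\}$, $N\ge2$, are the nodes of a digraph $\mathcal G$. Agent $i$ receives messages from its in-neighbors $N_i$.

*Assumption 1:* The digraph $\mathcal G$ is fixed and strongly connected.

Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$. Put $D_j=\max_i d(j,i)$, so that $D=\max_jD_j$ is the diameter. The Laplacian acts on $z=(z_1,\dots,z_N)$ by $(Lz)_i=\sum_{l\in N_i}(z_i-z_l)$. Under Assumption 1, there is a positive vector $\pi$ with $\pi^TL=0$ and $\sum_i\pi_i=1$. Let $\|z\|_\pi^2=\sum_i\pi_i|z_i|^2$. For some $\gamma>0$,

$$\sum_i\pi_iz_i^T(Lz)_i=\frac12\sum_i\sum_{l\in N_i}\pi_i|z_i-z_l|^2\ge\gamma\|z\|_\pi^2\quad\text{if }\sum_i\pi_iz_i=0.\tag{1}$$

The equality follows from $\pi^TL=0$. The inequality holds because the middle expression vanishes only when all $z_i$ agree.

### B. Relay Plans and Smooth Cutoffs

Our algorithm forms network-wide sums in memory cells. Each cell $p$ is located at one agent and has an integer order $o(p)\ge1$. Agent $j$ has one *source* cell $\langle j\rangle$, of order $o_j$. The remaining cells are *registers* and form a finite set $\mathcal P$. Each register $p$ has a nonempty set $\mathrm{In}(p)$ of input cells, and each agent $i$ reads a set $\mathrm{Rd}(i)$ of cells.

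*Definition 1:* These data form a *relay plan* if the following conditions hold.

1. If the register $p$ is located at $i$, every cell of $\mathrm{In}(p)$ is located in $N_i\cup\{i\}$. The same is true of $\mathrm{Rd}(i)$.
2. $o(p')\ge o(p)+1$ for all $p'\in\mathrm{In}(p)$.
3. Each cell has a support $S(p)\subseteq\mathcal I$, with $S(\langle j\rangle)=\{j\}$. The supports of the cells in $\mathrm{In}(p)$ partition $S(p)$, and those of the cells in $\mathrm{Rd}(i)$ partition $\mathcal I$.

*Lemma 1:* Under Assumption 1, there exist

(a) a relay plan with $o_j=D_j$ for all $j$ and at most $N-1$ registers per agent;

(b) a relay plan with $o_j\le2D+1$ for all $j$ and at most two registers per agent.

*Proof:* See Appendix A. ∎

List the registers by nonincreasing order and give the $l$th one the weight $\theta_p=4^{-l}$. A register feeds only later registers, and $\sum_{l'>l}4^{-l'}=4^{-l}/3$. Hence, for any nonnegative numbers $z_p$ attached to the cells,

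$$\sum_{p\in\mathcal P}\theta_p\sum_{p'\in\mathrm{In}(p)}z_{p'}\le\frac13\sum_{p\in\mathcal P}\theta_pz_p+\frac13\sum_jz_{\langle j\rangle}.\tag{2}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\varphi(s)=(1-\chi(4s^2))/s$, with $\varphi(0)=0$. For $R\ge1$, a vector or matrix $z$, $A\in\mathbb R^{n\times n}$, and $h\in\mathbb R^n$, define

$$\mathrm{cut}_R(z)=\chi(|z|^2/R^2)\,z,\qquad W_R(A,h)=-R\,\varphi(R\det\tilde A)\,\mathrm{adj}(\tilde A)\,\tilde h,$$

where $\tilde A=\mathrm{cut}_R(A)$, $\tilde h=\mathrm{cut}_R(h)$, and $\mathrm{adj}$ is the adjugate. Both maps are $C^\infty$ in all their arguments, including $R$.

*Lemma 2:* The following hold with a constant $C$ that depends only on $n$ and $\chi$.

(a) $\mathrm{cut}_R$ is bounded by $2R$, is $C$-Lipschitz, and is the identity on $\{|z|\le R\}$.

(b) $W_R$ is bounded by $CR^{n+1}$ and is $CR^{2n+1}$-Lipschitz. If $|A|,|h|\le R$ and $|\det A|\ge1/R$, then $W_R(A,h)=-A^{-1}h$.

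*Proof:* Part (a) follows from $\mathrm{cut}_R(z)=R\,\mathrm{cut}_1(z/R)$. The function $\varphi$ is bounded and Lipschitz, and equals $1/s$ for $|s|\ge1$. The factor $\varphi(R\det\tilde A)$ is therefore bounded and $CR^n$-Lipschitz. The factor $R\,\mathrm{adj}(\tilde A)\tilde h$ is bounded by $CR^{n+1}$ and is $CR^n$-Lipschitz. This gives (b). ∎

### C. Prediction–Correction Method and Problem Formulation

Agent $i$ has a state $x_i\in\mathbb R^n$, a cost $f_i$, and a resource $b_i(t)\in\mathbb R^n$. The trajectory to be tracked is

$$x^*(t)=\operatorname*{argmin}_{x_1,\dots,x_N}\ \sum_if_i(x_i,t)\quad\text{s.t.}\quad\sum_ix_i=\sum_ib_i(t).\tag{3}$$

Fix integers $k_1,\dots,k_N\ge1$.

*Assumption 2:* For each $i$, the following hold.

(a) $\nabla f_i$ and $b_i$ are of class $C^{k_i}$. The derivatives of $b_i$ of orders $0,\dots,k_i$ are bounded. On every bounded set of $x$, the partial derivatives of $\nabla f_i$ in $(x,t)$ of orders $0,\dots,k_i$ are bounded and Lipschitz in $x$, uniformly in $t\ge0$.

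(b) There are constants $0<m\le M$ such that $mI\preceq H_i(x,t)\preceq MI$ and $|\nabla_{xt}f_i(x,t)|\le M(1+|x|)$ for all $(x,t)$.

The agents do not know any of these bounds.

*Remark 1:* The costs in [1] are $\frac12a_i(t)x_i^2+c_i(t)x_i$ plus a function of $t$, and the resources are constant. The coefficients are continuously differentiable, $a_i,\dot a_i,c_i,\dot c_i$ are bounded, and uniform strong convexity [1, Assumption 1] gives $a_i\ge m$. Thus Assumption 2 holds with $k_i=1$ in both cases studied there.

Let $X_i(\lambda,t)$ be the solution $x$ of $\nabla f_i(x,t)+\lambda=0$. Define

$$g_i(\lambda,t)=X_i(\lambda,t)-b_i(t),\qquad G=\sum_ig_i,\qquad\mu=N/M.$$

The *local information* $J_i$ of agent $i$ at time $t$ consists of the partial derivatives of $\nabla f_i$ at $(x_i(t),t)$ and the derivatives of $b_i$ at $t$, of orders $0,\dots,k_i$.

*Lemma 3:* Under Assumption 2, each $g_i$ is of class $C^{k_i}$, and the following hold.

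(a) $-I/m\preceq\partial_\lambda g_i\preceq-I/M$, and $|g_i|+|\partial_tg_i|\le C(1+|\lambda|)$ for a constant $C$.

(b) For $|\nu|\le k_i$, the function $\partial^\nu g_i$ is bounded and Lipschitz in $\lambda$ on bounded sets, uniformly in $t$. Its value at $\lambda=-\nabla f_i(x_i,t)$ is a universal polynomial in $x_i$, $J_i$, and the entries of $H_i^{-1}(x_i,t)$.

(c) $G(\cdot,t)$ has a unique zero $\lambda^*(t)$. It is the Lagrange multiplier of (3), and $x_i^*=X_i(\lambda^*,t)$. Both $\lambda^*$ and $\dot\lambda^*$ are continuous and bounded, and

$$\dot\lambda^*=-\big[(\partial_\lambda G)^{-1}\partial_tG\big](\lambda^*,t),\qquad(\lambda-\lambda^*)^TG(\lambda,t)\le-\mu|\lambda-\lambda^*|^2.\tag{4}$$

*Proof:* See Appendix B. ∎

By (4), a centralized prediction–correction flow for the multiplier is $\dot\lambda=\kappa G-(\partial_\lambda G)^{-1}\partial_tG$, with a gain $\kappa>0$. Each agent therefore needs $G$ and its first derivatives along the optimal trajectory.

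*Definition 2:* A *distributed algorithm of orders* $(k_1,\dots,k_N)$ is a system

$$y_i=Y_i(t,s_i,J_i),\qquad\dot s_i=F_i\big(t,s_i,J_i,(y_l)_{l\in N_i}\big),\qquad i\in\mathcal I,\tag{5}$$

where the state $s_i$ contains $x_i$ as a subvector and $y_i$ is the message of agent $i$. States and messages have arbitrary finite dimensions. The maps are defined for all states and messages and for all $J_i$ with positive definite Hessian. The algorithm is *Lipschitz* if $Y_i$ and $F_i$ are continuous and, on each compact set of their arguments other than $t$, are bounded and Lipschitz uniformly in $t\ge0$.

In (5), a message depends only on the sender's state and data. This is the usual one-hop convention. If received messages could be forwarded instantaneously, every strongly connected graph would act as a complete graph. The algorithms of [1] follow this convention, with $k_i=1$ and discontinuous $F_i$.

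## III. Main Results

### A. A Smooth Algorithm With Exact Tracking

Fix a relay plan, and put $G_p=\sum_{j\in S(p)}g_j$. Cell $p$ holds vectors $q_p^\nu\in\mathbb R^n$, $|\nu|\le o(p)$, which estimate $\partial^\nu G_p(\lambda^*,t)$. The design rests on the chain rule

$$\frac{d}{dt}\,\partial^\nu G_p(\lambda^*,t)=\partial^{\nu+e_0}G_p(\lambda^*,t)+\sum_{a=1}^n\dot\lambda^*_a\,\partial^{\nu+e_a}G_p(\lambda^*,t).\tag{6}$$

A register whose inputs have one more order can use (6) to move its contents without lag. Only the first derivative of $\lambda^*$ appears in (6), and by (4) it can be recovered from cells of order one. Relaying total time derivatives would instead require higher derivatives of $\lambda^*$, which the sources do not know.

Agent $i$ has a scalar gain $\kappa_i$ and sets

$$\lambda_i=-\nabla f_i(x_i,t),\qquad R_i=1+\ln(1+\kappa_i^2).$$

It fills its source cell algebraically, which is possible by Lemma 3(b):

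$$q_{\langle i\rangle}^\nu=\begin{cases}x_i-b_i(t),&\nu=0,\\ \mathrm{cut}_{R_i}\big(\partial^\nu g_i(\lambda_i,t)\big),&1\le|\nu|\le\min\{k_i,o_i\},\\ 0,&k_i<|\nu|\le o_i.\end{cases}\tag{7}$$

Since $x_i=X_i(\lambda_i,t)$, we have $q^0_{\langle i\rangle}=g_i(\lambda_i,t)$. From the cells it reads, the agent forms

$$\hat G_i^\nu=\sum_{p\in\mathrm{Rd}(i)}q_p^\nu\quad(|\nu|\le1),\qquad w_i=W_{R_i}\big([\hat G_i^{e_1},\dots,\hat G_i^{e_n}],\,\hat G_i^{e_0}\big).\tag{8}$$

The vector $w_i$ is its estimate of $\dot\lambda^*$. For each register $p$ located at $i$, let

$$r_p^\nu=\sum_{p'\in\mathrm{In}(p)}q_{p'}^\nu\quad(|\nu|\le o(p)+1),\qquad T_p^\nu=r_p^{\nu+e_0}+\sum_{a=1}^nw_{i,a}\,r_p^{\nu+e_a}\quad(|\nu|\le o(p)).$$

The algorithm is

$$\dot q_p^\nu=-\kappa_i^2(q_p^\nu-r_p^\nu)+T_p^\nu,\qquad p\in\mathcal P\text{ located at }i,\ |\nu|\le o(p),\tag{9a}$$

$$\dot x_i=-H_i^{-1}(x_i,t)\Big(\nabla_{xt}f_i(x_i,t)-\kappa_i^2(L\lambda)_i+\kappa_i\hat G_i^0+w_i\Big),\tag{9b}$$

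$$\dot\kappa_i=-\sum_{l\in N_i}(\kappa_i-\kappa_l)+\frac{\varrho_i}{1+\varrho_i},\tag{9c}$$

with the local residual

$$\varrho_i=|(L\lambda)_i|^2+|\hat G_i^0|^2+\sum_{p\in\mathcal P\text{ located at }i}|q_p^0-r_p^0|^2.$$

Agent $i$ transmits $\lambda_i$, $\kappa_i$, and the contents of its cells. Thus (9) has the form (5), with maps that are $C^\infty$ and do not depend explicitly on $t$. In particular, it is a Lipschitz algorithm. Differentiating $\lambda_i$ along (9b) gives

$$\dot\lambda_i=-\kappa_i^2(L\lambda)_i+\kappa_i\hat G_i^0+w_i.\tag{10}$$

In Sections III-A and III-B, Assumptions 1 and 2 are in force and $\kappa_i(0)\ge1$ for all $i$. The other initial values are arbitrary. The letter $C$ denotes constants that depend only on $n$, $\chi$, the graph, the plan, the bounds in Assumption 2, and $\max_{i,l}|\kappa_i(0)-\kappa_l(0)|$. Constants $C'$ may also depend on the rest of the initial state. Put

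$$\kappa=\sum_i\pi_i\kappa_i,\qquad R=1+\ln(1+\kappa^2).$$

*Lemma 4:* System (9) has a unique solution on $[0,\infty)$. Along it, $\kappa_i\ge1$, $0\le\dot\kappa\le1$, and

$$|\kappa_i-\kappa|\le C,\qquad|\kappa_i^2-\kappa^2|\le C\kappa,\qquad|R_i-R|\le C.\tag{11}$$

*Proof:* The right-hand side of (9) is continuous and locally Lipschitz in the state, so there is a unique maximal solution. The matrix $e^{-Lt}$ is row stochastic and the last term of (9c) lies in $[0,1]$. Hence $1\le\kappa_i(t)\le\max_l\kappa_l(0)+t$. Moreover,

$$\dot\kappa=\sum_i\pi_i\frac{\varrho_i}{1+\varrho_i}\in[0,1].\tag{12}$$

By (1), the vector $\tilde\kappa=(\kappa_i-\kappa)_i$ satisfies $\frac d{dt}\|\tilde\kappa\|_\pi\le-\gamma\|\tilde\kappa\|_\pi+1$. This proves the first bound in (11), and the other two follow from it.

On a bounded time interval, the gains are bounded. By Lemma 2, so are the $w_i$ and the source entries with $\nu\ne0$. By Lemma 3(a), the right-hand sides of (9a) and (10) then grow at most linearly in the multipliers and register contents. Since $x_i=X_i(\lambda_i,t)$, there is no finite escape time. ∎

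To describe the errors, let

$$\bar\lambda=\sum_i\pi_i\lambda_i,\qquad\delta_i=\lambda_i-\bar\lambda,\qquad Z_p=q_p^0-G_p(\bar\lambda,t)$$

for every cell $p$. Lemma 3(a) gives $|Z_{\langle j\rangle}|\le|\delta_j|/m$. Fix $\epsilon>0$ so small that $\frac{\epsilon}{3m}\sum_j|z_j|\le\frac\gamma2\|z\|_\pi$ for all $z$. Define

$$U_1=|\bar\lambda-\lambda^*|,\qquad U_2=\|\delta\|_\pi+\epsilon\sum_{p\in\mathcal P}\theta_p|Z_p|,$$

and the prediction error

$$\eta=\sum_i|w_i-\dot\lambda^*|+\sum_{p\in\mathcal P}\Big|T_p^0-\frac d{dt}G_p(\lambda^*,t)\Big|.$$

By Lemma 3(a) and (c),

$$m|x_i-x_i^*|\le|\lambda_i-\lambda^*|\le C(U_1+U_2).\tag{13}$$

*Lemma 5:* With $\sigma=\min\{\gamma/2,2/3\}$ and $\varrho=\sum_i\varrho_i$,

$$\dot U_1\le-\mu\kappa U_1+C(U_1+\kappa U_2+\eta),\tag{14}$$

$$\dot U_2\le-\sigma\kappa^2U_2+C(\kappa U_1+\kappa U_2+\eta),\tag{15}$$

$$C^{-1}(U_1+U_2)^2\le\varrho\le C(U_1+U_2)^2.\tag{16}$$

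*Proof:* The partition property in Definition 1 gives

$$\hat G_i^0=G(\bar\lambda,t)+\sum_{p\in\mathrm{Rd}(i)}Z_p,\qquad q_p^0-r_p^0=Z_p-\sum_{p'\in\mathrm{In}(p)}Z_{p'}.\tag{17}$$

Every cell satisfies $|Z_p|\le CU_2$, and Lemma 3 gives $\mu U_1\le|G(\bar\lambda,t)|\le CU_1$. Using (11), (17), and $L\lambda=L\delta$, we can write (10) as

$$\dot\lambda_i=-\kappa^2(L\delta)_i+\kappa G(\bar\lambda,t)+\dot\lambda^*+\xi_i,\qquad|\xi_i|\le C(U_1+\kappa U_2+\eta).$$

With $\bar\xi=\sum_i\pi_i\xi_i$, it follows that

$$\frac d{dt}(\bar\lambda-\lambda^*)=\kappa G(\bar\lambda,t)+\bar\xi,\qquad\dot\delta_i=-\kappa^2(L\delta)_i+\xi_i-\bar\xi.\tag{18}$$

The first equation and (4) prove (14). The second equation and (1) give

$$\frac d{dt}\|\delta\|_\pi\le-\gamma\kappa^2\|\delta\|_\pi+C(U_1+\kappa U_2+\eta).\tag{19}$$

For a register $p$ located at $i$, (9a) and (17) yield

$$\dot Z_p=-\kappa_i^2\Big(Z_p-\sum_{p'\in\mathrm{In}(p)}Z_{p'}\Big)+\Big[T_p^0-\frac d{dt}G_p(\lambda^*,t)\Big]-\frac d{dt}\big[G_p(\bar\lambda,t)-G_p(\lambda^*,t)\big].$$

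The last derivative equals

$$\partial_\lambda G_p(\bar\lambda,t)\frac d{dt}(\bar\lambda-\lambda^*)+\big[\partial_\lambda G_p(\bar\lambda,t)-\partial_\lambda G_p(\lambda^*,t)\big]\dot\lambda^*+\big[\partial_tG_p(\bar\lambda,t)-\partial_tG_p(\lambda^*,t)\big].$$

By (18), its first term has norm at most $C(\kappa U_1+\kappa U_2+\eta)$. The other two have norm at most $CU_1$. This follows from Lemma 3(b) when $U_1\le1$, and from Lemma 3(a) when $U_1>1$. Replacing $\kappa_i^2$ by $\kappa^2$ costs at most $C\kappa U_2$. Therefore

$$\frac d{dt}|Z_p|\le-\kappa^2|Z_p|+\kappa^2\sum_{p'\in\mathrm{In}(p)}|Z_{p'}|+C(\kappa U_1+\kappa U_2+\eta).$$

Multiply by $\epsilon\theta_p$, sum over $\mathcal P$, and apply (2). By the choice of $\epsilon$, the source cells contribute at most $\frac\gamma2\kappa^2\|\delta\|_\pi$. Adding (19) proves (15).

The upper bound in (16) follows from (17). For the lower bound, (1) gives $\gamma\|\delta\|_\pi\le\|L\delta\|_\pi\le C\sqrt\varrho$. Induction along the list of registers, using the second identity in (17), then gives $|Z_p|\le C\sqrt\varrho$ for every cell. Finally, the first identity in (17) gives $\mu U_1\le|G(\bar\lambda,t)|\le C\sqrt\varrho$. ∎

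*Theorem 1:* Let Assumptions 1 and 2 hold with any orders $k_i\ge1$. For every relay plan and every initial state with $\kappa_i(0)\ge1$, the solution of (9) satisfies

$$\lim_{t\to\infty}|x_i(t)-x_i^*(t)|=0,\qquad\lim_{t\to\infty}|\lambda_i(t)-\lambda^*(t)|=0,\qquad i\in\mathcal I.$$

If the gains remain bounded, so do all other states and the velocities $\dot x_i$.

*Proof:* We first bound $\eta$. Let $Q_p$ stack the entries $q_p^\nu$ with $\nu\ne0$. For a source, $|Q_p|\le CR$. For a register located at $i$, (9a), Lemma 2(b), and $\kappa_i\ge1$ give

$$\frac d{dt}|Q_p|\le-\kappa_i^2\Big(|Q_p|-CR^{n+1}\sum_{p'\in\mathrm{In}(p)}|Q_{p'}|\Big).$$

Since $R$ is nondecreasing, a bound $C'R^s$ on the inputs implies a bound $C'R^{s+n+1}$ on $Q_p$. By induction, there is an integer $s$ such that

$$|Q_p|\le C'R^s\ \text{ for all cells }p,\qquad\eta\le C'R^s.\tag{20}$$

By (13), it suffices to show that $U_1+U_2\to0$. As $\kappa$ is nondecreasing, there are two cases.

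Suppose first that $\kappa\to\infty$. Let $V_0=\kappa^{1/2}U_1+U_2$. From (14), (15), (20), and $\dot\kappa\le1$,

$$\dot V_0\le-(\mu\kappa^{3/2}-C\kappa)U_1-(\sigma\kappa^2-C\kappa^{3/2})U_2+C'\kappa^{1/2}R^s.$$

For large $t$, this gives $\dot V_0\le-\frac\mu2\kappa\,(V_0-C'\kappa^{-1/2}R^s)$. Because $R$ is logarithmic in $\kappa$, we have $\kappa^{-1/2}R^s\to0$. Hence $V_0\to0$, and $U_1+U_2\le V_0$.

Suppose next that $\kappa$ is bounded, and let $u=U_1+U_2$. By (12) and (16),

$$\int_0^\infty\min\{u^2,1\}\,dt<\infty.$$

By (14), (15), and (20), $\dot u\le K(1+u)$ for some constant $K$. Thus, for each $\varepsilon\in(0,1)$, there is $\tau\in(0,1)$ such that $u(t)\ge\varepsilon$ and $t\ge1$ imply $u\ge\varepsilon/2$ on $[t-\tau,t]$. Finiteness of the integral excludes arbitrarily large such $t$. Hence $u\to0$.

In this second case, the multipliers, the $x_i$, and the $q_p^0$ are bounded because $u$ is. The $Q_p$ are bounded by (20), and the $\dot x_i$ are bounded by (9b). ∎

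### B. Bounded Gains and Exponential Convergence

When no source entry in (7) has to be replaced by zero and the cutoff levels are large enough, the prediction error is bounded by a multiple of the tracking and estimation errors. A finite gain can then dominate it.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let the relay plan satisfy $o_j\le k_j$ for all $j$. By Lemma 1(a), such a plan exists whenever $k_j\ge D_j$ for all $j$.

(a) For every initial state with $\kappa_i(0)\ge1$, the solution of (9) is bounded, including the gains, and $x_i-x_i^*\to0$ and $\lambda_i-\lambda^*\to0$ for all $i$.

(b) There is $\kappa^*\ge1$, depending only on $n$, $\chi$, the graph, the plan, and the bounds in Assumption 2, with the following property. If all gains start at a common value $\kappa_0\ge\kappa^*$, then for arbitrary initial values of the other states,

$$|x_i(t)-x_i^*(t)|+|\lambda_i(t)-\lambda^*(t)|\le C'e^{-\mu\kappa_0t/2},$$

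where $C'$ depends on the initial state. The same estimate holds if (9c) is removed and the gains are held at $\kappa_0$.

*Proof:* For each cell $p$ and $1\le|\nu|\le o(p)$, let

$$E_p^\nu=q_p^\nu-\partial^\nu G_p(\lambda^*,t).$$

These derivatives exist because $k_j\ge o_j\ge o(p)$ for $j\in S(p)$. For a register we even have $k_j\ge o(p)+1$, so (6) holds for $|\nu|\le o(p)$. Let $E_p$ stack the $E_p^\nu$, and put

$$U_3=\sum_{p\in\mathcal P}\theta_p|E_p|,\qquad U=U_1+U_2+U_3.$$

By Lemma 3, there is a constant $R_*$ that bounds the following quantities at $(\lambda^*(t),t)$ for all $t$:

$$|\partial^\nu g_j|\ \ (1\le|\nu|\le o_j),\qquad|\partial_\lambda G|,\qquad|\partial_tG|,\qquad|\det\partial_\lambda G|^{-1}.$$

By (11), all $R_i\ge R_*$ once $\kappa$ is large enough. We consider only such times.

We first estimate the prediction errors. The cutoff in (7) fixes $\partial^\nu g_j(\lambda^*,t)$. If $|\lambda_j-\lambda^*|\le1$, Lemmas 2(a) and 3(b) give $|E_{\langle j\rangle}|\le C|\lambda_j-\lambda^*|$. Otherwise, we use $|E^\nu_{\langle j\rangle}|\le3R_j$. In both cases,

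$$|E_{\langle j\rangle}|\le CR(U_1+U_2).\tag{21}$$

Thus $|E_p|\le CRU$ for every cell. By (4) and Lemma 2(b), $\dot\lambda^*$ is the value of $W_{R_i}$ at $(\partial_\lambda G,\partial_tG)(\lambda^*,t)$. The arguments in (8) differ from these by sums of entries of the $E_p$. Hence

$$|w_i-\dot\lambda^*|\le CR^{2n+2}U.\tag{22}$$

For a register $p$ located at $i$, write $\tilde E_p^\nu=\sum_{p'\in\mathrm{In}(p)}E_{p'}^\nu$ for $1\le|\nu|\le o(p)+1$. For $0\le|\nu|\le o(p)$, (6) gives

$$\begin{aligned}\zeta_p^\nu&:=T_p^\nu-\frac d{dt}\partial^\nu G_p(\lambda^*,t)\\&=\tilde E_p^{\nu+e_0}+\sum_{a=1}^nw_{i,a}\tilde E_p^{\nu+e_a}+\sum_{a=1}^n(w_{i,a}-\dot\lambda_a^*)\,\partial^{\nu+e_a}G_p(\lambda^*,t).\end{aligned}$$

Using $|w_i|\le CR^{n+1}$ and (22), we obtain

$$|\zeta_p^\nu|\le CR^{2n+2}U,\qquad\eta\le CR^{2n+2}U.\tag{23}$$

Next, (9a) reads

$$\dot E_p^\nu=-\kappa_i^2(E_p^\nu-\tilde E_p^\nu)+\zeta_p^\nu,\qquad1\le|\nu|\le o(p).$$

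Replacing $\kappa_i^2$ by $\kappa^2$ costs at most $C\kappa RU$. Since $R^{2n+1}\le C\kappa$, the term $\zeta_p^\nu$ obeys the same bound. Therefore

$$\frac d{dt}|E_p|\le-\kappa^2|E_p|+\kappa^2\sum_{p'\in\mathrm{In}(p)}|E_{p'}|+C\kappa RU.$$

Summing with the weights $\theta_p$ and using (2) and (21) gives

$$\dot U_3\le-\tfrac23\kappa^2U_3+C\kappa^2R(U_1+U_2)+C\kappa RU.\tag{24}$$

Now consider the Lyapunov function

$$V=U_1+\kappa^{-1/2}U_2+\kappa^{-3/2}U_3.$$

Its weights are nonincreasing in time, so their derivatives can be dropped from an upper bound on $\dot V$. Combine (14), (15), (23), and (24). Every fixed power of $R$ is at most $C\kappa^{1/2}$, so

$$\dot V\le-\big(\mu\kappa-C\kappa^{1/2}R\big)U_1-\big(\sigma\kappa^{3/2}-C\kappa\big)U_2-\big(\tfrac23\kappa^{1/2}-CR^{2n+2}\big)U_3.$$

In each bracket, the first term dominates as $\kappa\to\infty$. Hence there is $\kappa^*$, with the same dependence as the constants $C$, such that

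$$\dot V\le-\tfrac\mu2\kappa V\qquad\text{whenever }\kappa\ge\kappa^*.\tag{25}$$

If $\kappa$ never reaches $\kappa^*$, it is bounded. Otherwise $\kappa(t_0)\ge\kappa^*$ for some $t_0$, and (25) gives

$$V(t)\le V(t_0)e^{-\mu\kappa(t_0)(t-t_0)/2},\qquad t\ge t_0.$$

Since $U\le\kappa^{3/2}V$ and $\kappa(t)\le\kappa(0)+t$, the function $U^2$ is integrable. By (12) and (16), $\dot\kappa\le CU^2$, so $\kappa$ is again bounded. Part (a) follows from (11) and Theorem 1.

With equal initial gains, the constants $C$ and $\kappa^*$ do not depend on the initial state. Taking $t_0=0$ and using (13) and the boundedness of $\kappa$ proves the estimate in (b). If the gains are held at $\kappa_0$, the conclusions of Lemma 4 remain true. The derivation of (25) used (9c) only through that lemma, so it applies unchanged. ∎

*Remark 2:* A cell of order $o$ holds $n\binom{o+n+1}{n+1}$ real numbers. The plan in Lemma 1(a) uses the least possible derivative orders, as the next subsection shows. The plan in Lemma 1(b) uses orders up to $2D+1$, but its state and message sizes are bounded in terms of $n$ and $D$ alone.

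### C. Necessity of the Derivative Order

The lower bound uses the simplest time-varying costs. Let $\iota$ be the first unit vector of $\mathbb R^n$. For an agent $j$ and a scalar signal $c$, consider

$$f_j(x,t)=\tfrac12|x|^2+c(t)\,\iota^Tx,\qquad f_l(x,t)=\tfrac12|x|^2\ \ (l\ne j),\qquad b_l\equiv0\ \ (l\in\mathcal I).\tag{26}$$

Here $\lambda^*=-c\,\iota/N$, and $x_i^*=c\,\iota/N$ for every $i\ne j$.

*Theorem 3:* Let Assumption 1 hold. Consider any Lipschitz algorithm (5) of orders $(k_1,\dots,k_N)$ and any initial state. Suppose that $d(j,i)>k_j$ for some agents $j$ and $i$. Then, for every integer $r\ge0$ and every $\varepsilon>0$, there is a $C^\infty$ signal $c$ such that

1. $c$ and each of its derivatives are bounded, and $|c|,|\dot c|,\dots,|c^{(r)}|\le\varepsilon$;
2. on the problem (26), either the maximal solution of (5) is unbounded or

$$\limsup_{t\to\infty}|x_i(t)-x_i^*(t)|>0.$$

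The algorithm may be designed with knowledge of the graph, the form of (26), $r$, and $\varepsilon$.

*Proof:* Put $k=k_j$ and $d=d(j,i)\ge k+1$. Fix a $C^\infty$ function $\vartheta$ on $\mathbb R$, supported in $[0,2]$, with $\vartheta(1)=1$. Let

$$\beta_0=0,\qquad\beta_\ell(t)=\varepsilon_0e^{-\ell}\vartheta(\ell t),\quad\ell=2,3,\dots.$$

To each infinite word $\omega=(\omega_0,\omega_1,\dots)$ over the alphabet $\{0,2,3,\dots\}$, associate the signal

$$c_\omega(t)=\sum_{T=0}^\infty\beta_{\omega_T}(t-T).$$

The $T$th term is supported in $[T,T+1]$. Since $\sup_\ell\ell^ae^{-\ell}<\infty$ for every $a$, we can fix $\varepsilon_0>0$ so that every $c_\omega$ has property 1. If some $c_\omega$ produces an unbounded solution, we are done. Assume therefore that all these solutions are bounded, and hence global. By uniqueness, the solution on $[0,T]$ depends only on the first $T$ letters of the word.

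We claim that there are a finite word $\omega^\circ$ and a radius $\rho$ such that the solution stays in the ball of radius $\rho$ for every infinite extension of $\omega^\circ$. Suppose not. Then, for every radius, every finite word has a strictly longer finite extension during which the solution is outside the ball of that radius at some time. Applying this successively with the radii $1,2,\dots$ produces an infinite word with an unbounded solution. This contradiction proves the claim.

Let $\mathbf c=(c,\dot c,\dots,c^{(k)})$. In (26), $J_j$ is an affine function of $(x_j,\mathbf c)$, and $J_l$ is an affine function of $x_l$ for $l\ne j$. After the messages are substituted in (5), $\dot s_l$ depends on $t$, on the states of the agents in $N_l\cup\{l\}$, and, only when $d(j,l)\le1$, on $\mathbf c$. For extensions of $\omega^\circ$, all states, data, and messages lie in fixed compact sets. One Lipschitz constant therefore applies to all such extensions at all times.

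Take any finite extension of $\omega^\circ$, of length $T$. Continue it once with the letter $0$ and once with a letter $\ell\ge2$, and call the two solutions $s$ and $s'$. They agree at time $T$. On $[T,T+1]$, the two vectors $\mathbf c$ differ by at most

$$\Gamma=C_0\,\varepsilon_0e^{-\ell}\ell^k,$$

where $C_0$ depends only on $\vartheta$ and $k$. For $\tau\in[0,1]$ and $a=0,\dots,d$, let

$$\Delta_a(\tau)=\max_{l:\,d(j,l)\ge a}|s_l(T+\tau)-s'_l(T+\tau)|.$$

An agent at distance at least $a$ from $j$ has all its in-neighbors at distance at least $a-1$. Hence, with $K$ independent of $T$, $\ell$, and the chosen extension,

$$\Delta_0(\tau)\le K\int_0^\tau(\Delta_0+\Gamma),\qquad\Delta_a(\tau)\le K\int_0^\tau\Delta_{a-1}\quad(2\le a\le d).$$

Grönwall's inequality gives $\Delta_1(\tau)\le\Delta_0(\tau)\le e^KK\tau\Gamma$. By induction, $\Delta_d(\tau)\le e^K(K\tau)^d\Gamma$. In particular,

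$$\Delta_d(1/\ell)\le C_0e^KK^d\,\ell^{k-d}\,\varepsilon_0e^{-\ell}.$$

Because $d>k$, we can fix $\ell$, once and for all, so large that $C_0e^KK^d\ell^{k-d}\le1/(2N)$.

At time $T+1/\ell$, the two values of $x_i$ now differ by at most $\varepsilon_0e^{-\ell}/(2N)$. The two values of $x_i^*$ differ by exactly $\varepsilon_0e^{-\ell}/N$. For at least one of the two letters, therefore,

$$|x_i(T+1/\ell)-x_i^*(T+1/\ell)|\ge\frac{\varepsilon_0e^{-\ell}}{4N}.\tag{27}$$

Starting from $\omega^\circ$, append such a letter at every step. The resulting signal satisfies (27) for all large integers $T$, which proves property 2. ∎

The problems in Theorem 3 satisfy Assumption 2 for all orders. Theorems 2 and 3 thus give a characterization.

*Corollary 1:* Let Assumption 1 hold, and fix $k_1,\dots,k_N\ge1$. The following statements are equivalent.

(a) Some Lipschitz algorithm (5) of orders $(k_1,\dots,k_N)$, started from a fixed initial state, has a bounded solution with $x(t)-x^*(t)\to0$ on every problem satisfying Assumption 2.

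(b) $k_j\ge D_j$ for every agent $j$.

In particular, the least common order is the diameter $D$, and order one suffices exactly on complete digraphs.

*Remark 3:* Both restrictions in statement (a) are needed for the lower bound. Without the Lipschitz condition, [1] tracks (26) with first-order information on undirected graphs. Without boundedness of the state, Theorem 1 does so on every strongly connected digraph. Theorems 1 and 3 also show that, when $k_j<D_j$ for some $j$, the gains of (9) do diverge on some problem.

## IV. Examples

Consider first the undirected path $1-2-3$, with $n=1$ and the problem (26) with $j=1$. Then $D_1=2$ and $g_1=-\lambda-c(t)$. In the plan of Lemma 1(a), agent 2 holds a register of order one that relays the data of agent 1 to agent 3. Write $q$ for its entry with index $e_0$. If $k_1=2$ and the cutoff of agent 1 is inactive, (9a) becomes

$$\dot q=-\kappa_2^2(q+\dot c)-\ddot c.$$

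Thus $q+\dot c$ decays exponentially, and agent 3 obtains $\dot c$ without lag. If $k_1=1$, the term $\ddot c$ is absent. For $c=\sin\Omega t$ and a constant gain, $q+\dot c$ then oscillates with steady amplitude $\Omega^2/\sqrt{\kappa_2^4+\Omega^2}$. Theorem 3 shows that no redesign within the class of bounded Lipschitz algorithms removes the tracking error for all signals.

Consider next the six-agent ring used in [1], with the nonquadratic scalar costs

$$f_i(x,t)=\tfrac12a_i(t)x^2+c_i(t)x+h_i(t)\ln\cosh x.$$

Suppose that $a_i\ge m>0$ and $h_i\ge0$, and that $a_i,c_i,h_i,b_i$ are $C^3$ and bounded together with their first three derivatives. Assumption 2 then holds with $k_i=3=D_i$. In the plan of Lemma 1(a), each agent holds two registers of order two and two of order one. With $x_i$ and $\kappa_i$, it has $2\cdot6+2\cdot3+2=20$ scalar states. Theorem 2 gives exact tracking with bounded gains. By Theorem 3, that guarantee is unattainable for Lipschitz algorithms if any one agent is limited to order two.

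## V. Conclusion

We studied time-varying resource allocation with smooth strongly convex costs and one-hop communication on a fixed strongly connected digraph. A Lipschitz algorithm with bounded states can track every admissible problem exactly if and only if each agent knows derivatives of its data up to its largest distance to another agent. One smooth adaptive algorithm attains this threshold without knowing any bound on the data. Below the threshold it remains exact, at the price of possibly unbounded gains. Switching graphs, local inequality constraints, and the least message size at the optimal order are not settled here.

## Appendix A
## Proof of Lemma 1

(a) For each pair $j\ne i$, choose $l(j,i)\in N_i$ with $d(j,l(j,i))=d(j,i)-1$. Let $[j,j]$ denote the source $\langle j\rangle$, and give it order $D_j$. Whenever $1\le d(j,i)\le D_j-1$, place at agent $i$ a register $[j,i]$ of order $D_j-d(j,i)$ whose only input is $[j,l(j,i)]$. This input has order one higher, and all these cells have support $\{j\}$.

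Agent $i$ reads $\langle i\rangle$ and the cells $[j,l(j,i)]$ for $j\ne i$. These cells exist because $d(j,l(j,i))\le D_j-1$, and their supports partition $\mathcal I$.

(b) For each $i\ne1$, choose as its parent an agent that receives from $i$ and is one step closer to agent 1. Give $\langle i\rangle$ the order $D_1+d(i,1)+1\le2D+1$ for every $i$. Place at each agent $i$ a register $p_i$ of order $D_1+d(i,1)$, whose inputs are $\langle i\rangle$ and the registers $p_l$ of the children $l$ of $i$.

The support of $p_i$ is the subtree rooted at $i$. Hence $p_1$ has support $\mathcal I$ and order $D_1$. Relay $p_1$ through the network exactly as $\langle1\rangle$ was relayed in part (a). This adds at most one register per agent. Agent 1 reads $p_1$, and every other agent $i$ reads the copy located at $l(1,i)$. ∎

## Appendix B
## Proof of Lemma 3

Strong convexity makes $\nabla f_i(\cdot,t)$ a bijection of $\mathbb R^n$ and gives

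$$|X_i(\lambda,t)|\le\big(|\lambda|+|\nabla f_i(0,t)|\big)/m.$$

By the implicit function theorem, $X_i$ is of class $C^{k_i}$, with

$$\partial_\lambda X_i=-H_i^{-1}(X_i,t),\qquad\partial_tX_i=-H_i^{-1}(X_i,t)\nabla_{xt}f_i(X_i,t).$$

These formulas and Assumption 2 prove (a).

Differentiate these formulas repeatedly, using $\partial(H^{-1})=-H^{-1}(\partial H)H^{-1}$. By induction, for $1\le|\nu|\le k_i$, the derivative $\partial^\nu X_i$ is a universal polynomial in the entries of $H_i^{-1}$ and the derivatives of $\nabla f_i$ of order at most $|\nu|$, evaluated at $(X_i,t)$. The map $X_i(\cdot,t)$ is $1/m$-Lipschitz and sends bounded sets to bounded sets, uniformly in $t$. Assumption 2 now gives (b).

By (a), $\partial_\lambda G$ is symmetric and $\partial_\lambda G\preceq-\mu I$. Thus $-G(\cdot,t)$ is the gradient of a strongly convex function. It has a unique zero, the inequality in (4) holds, and $|\lambda^*|\le|G(0,t)|/\mu$ is bounded. The points $X_i(\lambda^*,t)$ satisfy the Karush–Kuhn–Tucker conditions of (3) with multiplier $\lambda^*$, so they form its unique solution. Finally, the implicit function theorem applied to $G(\lambda^*(t),t)=0$ shows that $\lambda^*$ is $C^1$ and gives the formula for $\dot\lambda^*$. That derivative is bounded by (a). ∎
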